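# Dini conditions and the topology of subdifferential graphs of φ-regular functions in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a lower semicontinuous function on an infinite dimensional Asplund space $X$, φ-regular at a point with respect to a subgradient. We prove that the $f$-attentive subdifferential graph is locally homeomorphic to $X$ if $\int_0^1\varphi(r)r^{-2}dr<\infty$. In Hilbert spaces the weaker condition $\int_0^1\varphi(r)^2r^{-3}dr<\infty$ suffices. Among the functions φ with $\varphi(r)/r^2$ nonincreasing, both conditions are exact: when they fail, the graph need not be locally connected, in some reflexive space and in $\ell_2$, respectively. For convex functions, the manifold property characterizes Asplund spaces among separable infinite dimensional Banach spaces.

**Keywords:** φ-regularity, prox-regularity, Fréchet subdifferential, Minty parametrization, Asplund space, Hilbert manifold, Dini condition.

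## 1. Introduction and preliminaries

By the theorem of Minty (1962), the subdifferential graph of a lower semicontinuous convex function on a Hilbert space is parametrized by the space itself. Poliquin & Rockafellar (1996) showed that a local form of this fact holds for prox-regular functions on $\mathbb R^n$: the localized graph is a Lipschitz manifold. This property underlies much of their second-order theory; see also Gfrerer & Outrata (2022). The corresponding results on proximal mappings in Hilbert spaces are due to Bernard & Thibault (2005).

Ngai & Théra (2007) replaced the quadratic error of prox-regularity by a general function φ and worked in Asplund spaces. It is natural to ask whether the subdifferential graph is still a manifold. The classical proof meets two obstacles. First, proximal mappings cease to be single-valued. Indeed, the hypothesis of the regularization theorem of Ngai & Théra (2007, Theorem 5) forces $\varphi(r)=O(r^2)$. Second, without reflexivity proximal points need not exist, even for convex functions.

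For convex functions on reflexive spaces, a parametrization follows by renorming from the surjectivity theorem of Rockafellar (1970). Beyond reflexivity, the closest work known to us is Veselý (2009). It proves pathwise connectedness of the domain of a convex subdifferential, and also of its range when the space has a Fréchet smooth norm.

We answer the question in infinite dimension. The answer depends on the following two conditions:

$$\text{(D1)}\quad \int_0^1\frac{\varphi(r)}{r^2}\,dr<\infty;\qquad\qquad \text{(D2)}\quad X\text{ is a Hilbert space and }\int_0^1\frac{\varphi(r)^2}{r^3}\,dr<\infty .$$

Under either one, the localized graph of a φ-regular function on an infinite dimensional Asplund space $X$ is a topological manifold modelled on $X$. This covers convex and prox-regular functions, and all $\varphi(r)=r^p$ with $p>1$, without reflexivity or smoothness of the norm. If $\varphi(r)/r^2$ is nonincreasing, neither integral condition can be weakened. For $\varphi(r)=r/\log^\beta(1/r)$ near $0$, the manifold property therefore holds in all infinite dimensional Asplund spaces exactly when $\beta>1$, and in $\ell_2$ exactly when $\beta>1/2$.

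Section 2 shows that the graph is locally a neighborhood retract of $X\times X^*$. Section 3 proves the manifold theorem, and Section 4 contains the counterexamples.

We write $|\cdot|$ for the norms of $X$ and $X^*$, and $\partial^Ff$ for the Fréchet subdifferential. Let $\mathcal C$ be the class of continuously differentiable, convex, strictly increasing functions $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=\varphi'(0)=0$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and $\bar x^*\in\partial^Ff(\bar x)$. The *$f$-attentive δ-localization* $T_\delta$ is given by

$$\operatorname{gph}T_\delta=\{(x,v):\ v\in\partial^Ff(x),\ |x-\bar x|<\delta,\ |f(x)-f(\bar x)|<\delta,\ |v-\bar x^*|<\delta\},$$

endowed with the norm topology of $X\times X^*$.

**Definition 1** (Ngai & Théra, 2007) *The function $f$ is φ-regular at $\bar x$ with respect to $\bar x^*$ if, for some $t,\delta>0$,*

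$$f(y)\ge f(x)+\langle v,y-x\rangle-\varphi(t|y-x|)\quad\text{for all }(x,v)\in\operatorname{gph}T_\delta,\ |y-\bar x|<\delta. \tag{1}$$

Whenever $f$ is φ-regular, δ denotes a number for which (1) holds.

If $X$ is an infinite dimensional Asplund space, then $X^*$ has the same density character as $X$, the space $X$ contains no copy of $\ell_1$, and $B_{X^*}$ is weak\* sequentially compact. A separable Banach space is Asplund if and only if its dual is separable. See Fabian et al. (2011) and Diestel (1984). We also use the variational principle of Ekeland (1974) and the next two theorems.

**Theorem 1** (Fabian, 1989) *Let $X$ be Asplund, $f$ lower semicontinuous and $k$ locally Lipschitz. Suppose $f+k$ has a finite local minimum at $y$. For each $\eta>0$ there are $x,y'$ within η of $y$, with $|f(x)-f(y)|<\eta$, such that $0\in\partial^Ff(x)+\partial^Fk(y')+\eta B_{X^*}$.*

Two maps into a space $U$ are *$\mathcal U$-close*, for an open cover $\mathcal U$, if their values at each point lie in a common member of $\mathcal U$. A family of sets is *discrete* if every point has a neighborhood meeting at most one of them.

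**Theorem 2** (Toruńczyk, 1981, 1985; in the form given by Banakh & Zarichnyy, 2008) *Let τ be an infinite cardinal. Let $U$ be a completely metrizable absolute neighborhood retract of density at most τ. Suppose that for every open cover $\mathcal U$ of $U$:*

*(a) for each $m$, any continuous maps $g_\alpha:[0,1]^m\to U$, $\alpha<\tau$, are $\mathcal U$-close to continuous maps whose images form a discrete family;*

*(b) there is a sequence of continuous maps $U\to U$, each $\mathcal U$-close to the identity, whose images form a locally finite family.*

*Then $U$ is locally homeomorphic to $\ell_2(\tau)$. Moreover, every infinite dimensional Banach space of density τ is homeomorphic to $\ell_2(\tau)$.*

## 2. Retraction onto the subdifferential graph

In this section and the next, $X$ is Asplund and $f$ is φ-regular at $\bar x$ with respect to $\bar x^*$.

By (1), $|f(x)-f(\bar x)|=O(|x-\bar x|)$ on $\operatorname{gph}T_\delta$. Hence the germ of this graph at $(\bar x,\bar x^*)$ is unchanged if δ is decreased, and is only translated if a continuous affine function is added to $f$. We may thus assume that $\bar x=0$, $\bar x^*=0$ and $f(0)=0$.

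Put $G:=\operatorname{gph}T_\delta$ and $\omega(r):=\varphi(tr)/r$. The function ω is continuous, positive and nondecreasing, and $\omega(0+)=0$. Take $\delta\le1$ with $\omega(\delta)\le1$. Then $|f(x)|\le2|x|$ on $G$, and

$$\langle v-v',x-x'\rangle\ge-2\omega(\lambda)|x-x'|\quad\text{for }(x,v),(x',v')\in G,\ |x-x'|\le\lambda. \tag{2}$$

For $\lambda\in(0,1]$ and $(p,q)\in X\times X^*$, set

$$\|(p,q)\|_\lambda:=\max\{|p|/\lambda,\,|q|\},\qquad Q_\lambda(p,q):=\tfrac12|p/\lambda|^2+\tfrac12|q|^2+\langle q,p/\lambda\rangle\ge0 .$$

Let $d_\lambda$ be the distance to $G$ for $\|\cdot\|_\lambda$, and write $\|\cdot\|:=\|\cdot\|_1$. Passing to the limit in (1) shows that $G\cap\{\|z\|\le\delta/4\}$ is closed. Put $\varrho:=\delta/1000$.

The first lemma is a local approximate Minty theorem. For the use of $Q_\lambda$ in nonreflexive spaces, compare Simons & Wang (2015).

**Lemma 1** *Let $\|z\|\le16\varrho$, $\lambda\le\varrho$, $\omega(\lambda)\le s\le16\varrho$ and $d_\lambda(z)<s$. For every $\eta>0$ there is $g\in G$ with $\|g-z\|_\lambda<7s$ and $Q_\lambda(g-z)<\eta$.*

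*Proof.* Write $z=(a,b)$ and choose $(x_0,v_0)\in G$ at $\|\cdot\|_\lambda$-distance less than $s$ from $z$. On the closed ball of center $x_0$ and radius λ, consider

$$h(y):=f(y)-\langle b,y\rangle+\frac{|y-a|^2}{2\lambda}.$$

With $u:=|y-a|/\lambda$, inequality (1) gives

$$h(y)-h(x_0)\ge-2s\lambda(u+s)+\tfrac\lambda2(u^2-s^2)=\tfrac\lambda2(u-5s)(u+s).$$

Thus $h$ is bounded below. Moreover, $h(y)\le h(x_0)$ implies that $u\le5s$, that $y$ is interior to the ball, and that $|f(y)-f(x_0)|\le2\lambda$.

For $\eta'>0$, Ekeland's principle provides such a point $y$ minimizing $h+\eta'|\cdot-y|$. By Theorem 1, there are $x,y'$ within $\eta'$ of $y$, with $|f(x)-f(y)|<\eta'$, and

$$v\in\partial^Ff(x),\qquad j\in\partial(\tfrac12|\cdot|^2)\big((y'-a)/\lambda\big),\qquad |v-b+j|\le2\eta'.$$

We have $|j|=|y'-a|/\lambda$ and $Q_\lambda(y'-a,-j)=0$. For small $\eta'$, the point $g:=(x,v)$ therefore lies in $G$ and has the required properties. ∎

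Let $Z$ be a metrizable space. A triple of continuous maps $z:Z\to X\times X^*$ and $\lambda,s:Z\to(0,\varrho]$ is called *admissible* if

$$\|z\|\le\varrho,\qquad \omega(\lambda)\le s,\qquad d_\lambda(z)<s .$$

All inequalities between maps are understood pointwise on $Z$.

**Lemma 2** *Let $(z,\lambda,s)$ be admissible and $\varepsilon:=\omega(\lambda)$. There is a continuous map $z'$ such that*

$$\|z'-z\|_\lambda\le7s,\qquad Q_\lambda(z'-z)\le15s\varepsilon,\qquad d_\lambda(z')<22\sqrt{s\varepsilon}.$$

*If $X$ is a Hilbert space, $z=(a,b)$ and $z'=(a',b')$, then also*

$$d_\lambda(z')<6\varepsilon,\qquad |(a'-a)/\lambda+(b'-b)|<\varepsilon .$$

*Proof.* By Lemma 1, the open sets $\{\|g-z\|_\lambda<7s,\ Q_\lambda(g-z)<\varepsilon^2/2\}$, $g\in G$, cover $Z$. Take a subordinate locally finite partition of unity $(\mu_i)$, with corresponding points $g_i=(x_i,v_i)$, and put $z':=\sum\mu_ig_i$. The first inequality is clear.

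Fix a point of $Z$ and keep only the indices with $\mu_i>0$. Set

$$V:=\frac1\lambda\sum_i\mu_i\langle v_i-b',x_i-a'\rangle=\frac1{2\lambda}\sum_{i,j}\mu_i\mu_j\langle v_i-v_j,x_i-x_j\rangle .$$

By (2), $V\ge-14s\varepsilon$. By convexity of the squared norms,

$$Q_\lambda(z'-z)+V\le\sum_i\mu_iQ_\lambda(g_i-z)\le s\varepsilon .$$

This gives the second inequality, and also $V\le s\varepsilon$.

Since $d_\lambda(z')<14s$, Lemma 1 yields $g=(x,v)\in G$ with $\|g-z'\|_\lambda<98s$ and $Q_\lambda(g-z')<s\varepsilon$. Then $|x-x_i|<112\lambda s\le\lambda$. Averaging (2) over the pairs $g,g_i$, we get

$$\langle v-b',x-a'\rangle/\lambda+V\ge-224s\varepsilon .$$

Hence $\frac12\|g-z'\|_\lambda^2<226s\varepsilon$, which proves the third inequality.

In a Hilbert space, $Q_\lambda(p,q)=\frac12|p/\lambda+q|^2$, so the last inequality follows by averaging. For $p:=(x_i-x_j)/\lambda$ and $q:=v_i-v_j$ we have $|p+q|<2\varepsilon$ and $\langle p,q\rangle\ge-2\varepsilon|p|$. Thus $|p|\le4\varepsilon$ and $|q|<6\varepsilon$, whence $d_\lambda(z')<6\varepsilon$. ∎

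We now write

$$\lambda_k:=2^{-k}\lambda,\qquad \varepsilon_k:=\omega(\lambda_k),\qquad \Theta(\lambda):=\Big(\sum_{k\ge0}\varepsilon_k^2\Big)^{1/2}.$$

Condition (D1) means that $\sum\varepsilon_k<\infty$. The integral in (D2) is finite exactly when Θ is finite.

Repeated use of Lemma 2 displaces the subgradient by an amount of order $\sum\varepsilon_k$. In Hilbert spaces, the displacements can be made to add quadratically. To achieve this, we aim each step at an earlier subgradient, chosen according to the binary expansion of the index.

**Lemma 3** *Assume (D2). There are $C,\varrho'>0$ with the following property. Let $z_0$ and λ be continuous, with $\|z_0\|\le\varrho/2$, $0<\lambda\le\varrho'$ and $d_\lambda(z_0)<6\varepsilon_0$. Then there are continuous maps $z_k$, $k\ge1$, such that*

$$d_{\lambda_k}(z_k)<6\varepsilon_k,\qquad \|z_k-z_0\|_\lambda\le C\Theta(\lambda).$$

*Proof.* Below, $C$ denotes various absolute constants. Write $z_k=(x_k,v_k)$. Let $2^{\nu(k)}$ be the largest power of $2$ dividing $k$, and put $\pi(k):=k-2^{\nu(k)}$.

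Define $z_k$ by applying Lemma 2 to the triple

$$\big((x_{k-1},v_{\pi(k)}),\ \lambda_k,\ s_k\big),\qquad s_k:=|v_{k-1}-v_{\pi(k)}|+12\varepsilon_{k-1}.$$

The $d_{\lambda_k}$-distance of this point is less than $s_k$. The smallness conditions in the definition of admissibility are checked at the end. We obtain $d_{\lambda_k}(z_k)<6\varepsilon_k$ and

$$|x_k-x_{k-1}|\le7\lambda_ks_k,\qquad |v_k-v_{\pi(k)}|\le7s_k,\qquad |x_{k-1}-x_k-\lambda_k(v_k-v_{\pi(k)})|<\lambda_k\varepsilon_k. \tag{3}$$

When $2^j$ divides $n\ge0$, put $D(n,j):=|v_{n+2^j-1}-v_n|$. Thus $D(n,0)=0$ and $s_k=D(\pi(k),\nu(k))+12\varepsilon_{k-1}$.

*Step 1: a rough estimate.* Suppose $2^{j+1}$ divides $n$. Let $k:=n+2^j$ and $m:=k+2^j-1$, so that $\pi(k)=n$. By (3),

$$D(n,j+1)\le7D(n,j)+84\varepsilon_n+D(k,j).$$

Induction on $j$ gives $D(n,j)\le12(8^j-1)\varepsilon_n$ whenever $2^j$ divides $n$. For $1\le i<2^j$ we have $\nu(k+i)=\nu(i)$ and $\pi(k+i)\ge k$, so $s_{k+i}\le12i^3\varepsilon_k$. Consequently

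$$|x_m-x_k|\le84\lambda_k\varepsilon_k\sum_{i\ge1}2^{-i}i^3\le C\lambda_k\varepsilon_k. \tag{4}$$

*Step 2: a Pythagorean estimate.* With the same $n,k,m$, put

$$\alpha:=D(n,j),\qquad \beta:=D(k,j),\qquad u:=v_k-v_n,\qquad \varepsilon:=\varepsilon_{k-1}.$$

By (3) and (4), $x_{k-1}-x_m=\lambda_k(u+e)$ with $|e|\le C\varepsilon$. Also $|u|\le7\alpha+84\varepsilon$ and $|v_m-v_{k-1}|\le\alpha+\beta+|u|$.

Choose points of $G$ within $6\varepsilon$ of $z_{k-1}$ and of $z_m$ for $\|\cdot\|_{\lambda_{k-1}}$. If $\varrho'$ is small, their first components differ by at most $\lambda_{k-1}$. Applying (2) to them gives

$$\langle v_m-v_{k-1},u\rangle\le C\varepsilon(\alpha+\beta+\varepsilon).$$

Therefore

$$\begin{aligned}|v_m-v_n|^2&=\beta^2+2\langle v_m-v_{k-1},u\rangle+2\langle v_{k-1}-v_n,u\rangle-|u|^2\\&\le\alpha^2+\beta^2+C\varepsilon(\alpha+\beta+\varepsilon).\end{aligned}$$

It follows that

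$$D(n,j+1)\le\big(D(n,j)^2+D(k,j)^2\big)^{1/2}+C\varepsilon_{k-1}. \tag{5}$$

*Step 3: summation.* The recursion $A_{j+1}=\sqrt2A_j+C$, $A_0=0$, has solution $O(2^{j/2})$. Hence (5) gives

$$D(n,j)\le C2^{j/2}\varepsilon_n. \tag{6}$$

Now use (5) with $n=0$, and bound $D(2^j,j)$ by (6). Since $(\varepsilon_k)$ is nonincreasing, we have $\sum_j2^j\varepsilon_{2^j}^2\le2\Theta^2$ and $\varepsilon_{2^j-1}\le2^{-j/2}\Theta$. So, for every $J$,

$$D(0,J)\le C\Big(\sum_j2^j\varepsilon_{2^j}^2\Big)^{1/2}+C\sum_j\varepsilon_{2^j-1}\le C\Theta .$$

Let $2^J\le k<2^{J+1}$, and consider the chain $k,\pi(k),\pi^2(k),\dots,2^J,0$. We have $s_{2^J}\le C\Theta$. The terms $l>2^J$ of the chain have distinct values $\nu(l)<J$, and $s_l\le C2^{\nu(l)/2}\varepsilon_{2^J}$ by (6). The sum of the $s_l$ along the chain is thus at most $C\Theta$. By (3),

$$s_k\le C\Theta,\qquad |v_k-v_0|\le C\Theta,\qquad |x_k-x_0|\le C\lambda\Theta .$$

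The bounds on $s_k$ and on $(x_{k-1},v_{\pi(k)})$ involve only the steps before the $k$-th. By induction, all the triples are admissible once $\Theta(\varrho')$ is small enough. ∎

**Proposition 1** *Assume (D1) or (D2). There are $\varrho_1>0$ and a continuous strictly increasing function $\Omega\ge\omega$, with $\Omega(0+)=0$, with the following property. For every admissible triple with $\|z\|,\lambda,s\le\varrho_1$, there is a continuous map $g:Z\to G$ such that*

$$\|g-z\|_\lambda\le14s+\Omega(\lambda).$$

*Proof.* We use successive corrections, as in Michael (1956).

Assume (D1). Start from $z_0:=z$ and $s_0:=s$. Let $z_{k+1}$ be given by Lemma 2 applied to $(z_k,\lambda_k,s_k)$, and put $s_{k+1}:=s_k/2+1000\varepsilon_k$. Then

$$d_{\lambda_{k+1}}(z_{k+1})<44\sqrt{s_k\varepsilon_k}\le s_{k+1},\qquad \sum_ks_k\le2s+2000\sum_k\varepsilon_k .$$

The series converge uniformly on $Z$, and $\|z_{k+1}-z_k\|_\lambda\le7s_k$. For small $\varrho_1$ all the triples are admissible, and $(z_k)$ converges uniformly to a map into $G$. Take $\Omega(\lambda):=\lambda+14000\sum_k\omega(2^{-k}\lambda)$.

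Assume (D2). One application of Lemma 2 moves $z$ by at most $7s$ and gives $z_0$ with $d_\lambda(z_0)<6\omega(\lambda)$. Choose integers $0=M_0<M_1<\cdots$ with $\sum_i\Theta(2^{-M_i}\varrho)<\infty$. Apply Lemma 3 successively to pass from the scale $\lambda_{M_i}$ to the scale $\lambda_{M_{i+1}}$. For small $\varrho_1$ this is possible at every stage, and the resulting maps converge uniformly to a map into $G$. Take $\Omega(\lambda):=\lambda+C\sum_i\Theta(2^{-M_i}\lambda)$, with $C\ge1$ as in Lemma 3. ∎

**Theorem 3** *Let $X$ be Asplund, and let the lower semicontinuous function $f$ be φ-regular at $\bar x$ with respect to $\bar x^*$. Under (D1) or (D2), the point $(\bar x,\bar x^*)$ has an open neighborhood $U$ in $\operatorname{gph}T_\delta$ which is a retract of an open subset of $X\times X^*$. In particular, $U$ is a completely metrizable absolute neighborhood retract.*

*Proof.* Let $W$ be a small open ball about the origin, of radius less than $\varrho_1/2$, and let $U:=G\cap W$. On $Z:=W\setminus G$ put

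$$\lambda(z):=\sqrt{d_1(z)},\qquad s(z):=2\lambda(z)+\omega(\lambda(z)).$$

Since $d_\lambda\le d_1/\lambda<s$, Proposition 1 applies to the inclusion map of $Z$. It gives a continuous $R:Z\to G$ with $\|R(z)-z\|\to0$ as $d_1(z)\to0$. Extend $R$ by the identity on $U$. The extension is continuous and retracts the open set $R^{-1}(W)$ onto $U$. ∎

## 3. Manifold structure of the subdifferential graph

We keep the set $U$ of Theorem 3 and put $\theta:=10^{-3}$. The next lemma moves points of $U$ within the graph, under the control of prescribed directions.

**Lemma 4** *Assume (D1) or (D2), and let $\mathcal U$ be an open cover of $U$. There are continuous functions $\lambda,s:U\to(0,1]$ with the following properties.*

*(i) Let $Z$ be metrizable, and let $g:Z\to U$, $e:Z\to B_X$ and $e^*:Z\to B_{X^*}$ be continuous. There is a continuous $g':Z\to U$, $\mathcal U$-close to $g$, with $\|g'-g\|\le16s$. Moreover, writing $g'-g=s(\lambda p,q)$, with $\lambda,s$ evaluated at $g$, one has*

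$$\tfrac12|q-e^*|^2+\langle e^*,e\rangle\le\langle q,e\rangle+\langle e^*,p\rangle+2\theta. \tag{7}$$

*(ii) If $g_n\in U$, $\|g_n'-g_n\|\le16s(g_n)$ and $(g_n')$ converges in $U$, then $\liminf\lambda(g_n)s(g_n)>0$.*

*Proof.* Fix a small constant $\eta>0$ and put $s:=\Omega(\lambda)/\eta$. Choose λ continuous and so small that $s\le\varrho_1/100$ and that, for each $g\in U$, the points of $G$ within $16s(g)$ of $g$ lie in one member of $\mathcal U$.

Let $z:=g+s(\lambda e,e^*)$. The triple $(z,\lambda,2s)$ is admissible and $\omega(\lambda)\le\eta s$. Lemma 2 gives $z'$ with

$$\|z'-z\|_\lambda\le14s,\qquad Q_\lambda(z'-z)\le30\eta s^2,\qquad d_\lambda(z')<22\sqrt{2\eta}\,s .$$

Proposition 1 then gives $g':Z\to G$ with $\|g'-z'\|_\lambda\le C\sqrt\eta\,s$, where $C$ is absolute. For small η we obtain

$$\|g'-g\|_\lambda\le16s,\qquad Q_1(p-e,q-e^*)=s^{-2}Q_\lambda(g'-z)\le\theta .$$

By (2), $\langle q,p\rangle\ge-32\eta\ge-\theta$. Expanding $Q_1(p-e,q-e^*)$ gives (7).

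For (ii), suppose that $\lambda(g_n)s(g_n)\to0$ along a subsequence. Since $s=\Omega(\lambda)/\eta$, both factors tend to zero. Then $g_n$ converges to the limit of $g_n'$, which contradicts the continuity and positivity of λ there. ∎

**Theorem 4** *Let $X$ be an infinite dimensional Asplund space. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and φ-regular at $\bar x$ with respect to $\bar x^*$. If (D1) or (D2) holds, then $(\bar x,\bar x^*)$ has an open neighborhood in $\operatorname{gph}T_\delta$ which is homeomorphic to $X$.*

*Proof.* Let τ be the density of $X$. It is also the density of $X\times X^*$. In view of Theorems 2 and 3, it suffices to verify (a) and (b) for $U$. Fix $\mathcal U$, and let $\lambda,s$ be given by Lemma 4.

*Property (a).* We construct the maps $g'_\alpha$ by transfinite induction. Suppose $g'_\beta$ is known for $\beta<\alpha$. Let $\kappa>0$ be the minimum of $\lambda s$ on the image of $g_\alpha$.

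By compactness, there are subspaces $Y\subset X$ and $Y'\subset X^*$, each spanned by fewer than τ vectors, such that the images of $g_\alpha$ and of all $g'_\beta$, $\beta<\alpha$, lie within $\theta\kappa$ of $Y\times Y'$. When τ is countable, these subspaces are finite dimensional.

There is a unit vector $e^*\in Y^\perp$ with $\operatorname{dist}(e^*,Y')\ge1/4$. Indeed, $Y^\perp=(X/\overline Y)^*$ is infinite dimensional and has density at least τ. By Riesz's lemma, its unit sphere contains τ points at mutual distance at least $9/10$. If all were within $1/4$ of $Y'$, then $Y'$ would contain a bounded $2/5$-separated set of cardinality τ, which is impossible.

Apply Lemma 4 to $g_\alpha$ with this $e^*$ and with $e=0$, obtaining $g'_\alpha$. We claim that

$$\operatorname{dist}\Big(g'_\alpha(\zeta),\ \bigcup_{\beta<\alpha}g'_\beta([0,1]^m)\Big)\ge\theta\,(\lambda s)(g_\alpha(\zeta))\quad\text{for all }\zeta. \tag{8}$$

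Otherwise $\operatorname{dist}(p,Y)\le3\theta$ and $\operatorname{dist}(q,Y')\le3\theta$ at some ζ. Then (7) gives $\frac12(\frac14-3\theta)^2\le5\theta$, which is false.

If the images were not a discrete family, there would be $\beta_n<\alpha_n$ and points $g'_{\alpha_n}(\zeta_n)$, $g'_{\beta_n}(\zeta'_n)$ converging to the same point of $U$. This contradicts (8) and Lemma 4(ii).

*Property (b).* The argument is related to the use of weak\* null sequences in Banakh & Cauty (2011). By Rosenthal's theorem, $X$ has a normalized weakly null sequence $(e_n)$. Take norming functionals, pass to a weak\* convergent subsequence, subtract its limit and divide by two. After a further extraction, we obtain a weak\* null sequence $(e_n^*)$ in $B_{X^*}$ with

$$\langle e_n^*,e_n\rangle\ge0.45,\qquad |\langle e_n^*,e_l\rangle|\le0.01\quad(n\ne l).$$

Let $e(t)$ and $e^*(t)$, $t\ge1$, be the piecewise affine interpolations of these sequences. Then $\langle e^*(t),e(t)\rangle\ge1/5$.

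Every point of $U$ has a neighborhood on which, for all sufficiently large $t$,

$$|\langle v,e(t)\rangle|\le\theta s(g),\qquad |\langle e^*(t),x\rangle|\le\theta\lambda(g)s(g),\qquad g=(x,v).$$

A partition of unity gives a continuous $t_0:U\to[1,\infty)$ such that these inequalities hold for all $t\ge t_0(g)$.

Apply Lemma 4 to the identity of $U$, with the directions $e(t_0(g)+n)$ and $e^*(t_0(g)+n)$. Denote the resulting map by $R_n$. For $(x',v')=R_n(g)$ and $t=t_0(g)+n$, inequality (7) yields

$$|\langle v',e(t)\rangle|+|\langle e^*(t),x'\rangle|\ge\lambda(g)s(g)/6 .$$

Suppose that $n_i\to\infty$ and that $R_{n_i}(g_i)$ converges in $U$. The left side then tends to zero, contrary to Lemma 4(ii). Hence the family $(R_n(U))$ is locally finite. ∎

The Asplund assumption cannot be omitted, even for convex functions.

**Corollary 1** *The subdifferential graph of a proper lower semicontinuous convex function on an infinite dimensional Asplund space $X$ is locally homeomorphic to $X$. Conversely, a separable Banach space $X$ is Asplund if the subdifferential graph of its norm is locally homeomorphic to $X$.*

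*Proof.* A convex function is φ-regular for $\varphi(r)=r^2$. It is continuous along its subdifferential graph, so each $\operatorname{gph}T_\delta$ is a neighborhood of the reference point in that graph. Theorem 4 applies.

For the norm, every neighborhood of $(0,0)$ in the graph contains $\{0\}\times rB_{X^*}$ for some $r>0$. If such a neighborhood is separable, so is $X^*$. ∎

## 4. Sharpness of the Dini conditions

The counterexamples use a smooth family of functions on the Hilbert ball whose approximate critical points cannot be followed from one end of the parameter interval to the other. The branch of critical points escapes along an infinite arc in the ball, while the parameter oscillates in a bounded interval. The use of closed rays to defeat fixed point arguments goes back to Klee (1955).

**Lemma 5** *Let $B$ be the closed unit ball of $H:=L^2(\mathbb R)$. There are $\kappa>0$ and smooth functions $\psi:\mathbb R\times H\to\mathbb R$ and $\gamma:\mathbb R\times H\to[-1,1]$, bounded on $\mathbb R\times B$ together with their first two derivatives, such that:*

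*(i) $\psi(t,y)=0$ and $\gamma(t,y)=\operatorname{sign}t$ when $|t|\ge1/2$;*

*(ii) if $y\in B$ and $|\gamma(t,y)|<1$, there is a unit vector $d$ with $\langle\nabla_y\psi(t,y),d\rangle\le-\kappa$ and $y+\eta d\in B$ for small $\eta>0$.*

*Proof.* *The arc.* Let $\xi(p):=\chi(\cdot-p)$, where χ is smooth with compact support and $\|\chi'\|_{L^2}=1$. This curve has unit speed, constant norm and bounded derivatives. It satisfies $|\xi(p)-\xi(p')|\ge\min\{|p-p'|/2,c_0\}$ for some $c_0>0$.

Hence it has a tubular neighborhood of fixed radius. There, the parameter $p=p(y)$ of the nearest point is smooth with bounded derivatives. With $n:=y-\xi(p)$, one has

$$n\perp\xi'(p),\qquad \nabla p=\frac{\xi'(p)}{1-\langle n,\xi''(p)\rangle},\qquad \nabla\tfrac12|n|^2=n .$$

*The oscillating branch.* Choose smooth functions $\alpha,q$ on $\mathbb R$ such that

- $\alpha(p)=-\sin p$ and $q(p)=-\frac12\sin2p$ for $p\ge0$;
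- $\alpha(p)=-p$ and $q(p)=0$ for $p\le-1$;
- $\alpha'<0$ on $[-1,0]$.

Put $M:=(q'-1)/\alpha'$. It is smooth, since it equals $2\cos p$ for $p\ge0$, and it equals $1$ for $p\le-1$. Let $P$ be a primitive of $\alpha'q$. It is bounded, since $P'=\cos^2p\,\sin p$ for $p\ge0$. With $u:=t-\alpha(p)$, define

$$w(t,p):=P(p)+uq(p)+\tfrac12u^2M(p).$$

Direct differentiation gives $\partial_pw=u+\frac12u^2M'(p)$.

In the tubular neighborhood put $N:=|n|^2+u^2$ and $h_1(t,y):=\frac12|n|^2+w(t,p(y))$. Then

$$\nabla_yh_1=n+\partial_pw\,\nabla p .$$

The two terms are orthogonal. For a sufficiently small $\rho>0$, we thus have $|\nabla_yh_1|\ge\sqrt N/4$ whenever $N\le4\rho^2$. Put also $h_0(t,y):=\frac12|y-\xi(-t)|^2$.

*The functions.* Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set $b:=\beta(N/\rho^2)$ and $\tilde b:=\beta(N/(2\rho^2))$, extended by zero outside the tubular neighborhood. Set $\sigma_j(t):=1-\beta(t-j+1)$, which equals $0$ for $t\le j$ and $1$ for $t\ge j+1$. Define

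$$\psi_0:=(1-\sigma_5)\big[(1-\sigma_3)\tilde bh_1+\sigma_3h_0\big],\qquad \gamma_0:=1-2(1-b)(1-\sigma_4).$$

Since $\alpha\ge-1$, we have $\psi_0=0$ and $\gamma_0=\operatorname{sign}t$ for $|t|\ge6$. Let $R:=|\xi(0)|+1$.

Suppose $|y|\le R$ and $|\gamma_0(t,y)|<1$. Then $b<1$ and $t<5$, and either $b>0$ or $t>4$. We distinguish three cases.

*Case 1: $t\ge4$.* Here $\psi_0(t,\cdot)=h_0(t,\cdot)$. Since $N=0$ at $(t,\xi(-t))$ and $b<1$, the distance $|y-\xi(-t)|$ is bounded below by a positive constant. Take the direction from $y$ to $\xi(-t)$.

*Case 2: $t\le3$.* Here $\rho^2<N<2\rho^2$, so $|y|<R$ and $\psi_0(t,\cdot)=h_1(t,\cdot)$ near $y$. Thus $|\nabla_y\psi_0|\ge\rho/4$, and we take the direction of steepest descent.

*Case 3: $3<t<4$.* Again $\rho^2<N<2\rho^2$ and $|y|<R$. Now $\alpha(p)>2$, so $p<-1$ and $\partial_pw=u=t+p$. Both $\nabla_yh_1$ and $\nabla_yh_0$ equal $n+u\xi'(p)+O(N)$. So does their convex combination $\nabla_y\psi_0$. Its norm is at least $\rho/2$ for small ρ, and we again take steepest descent.

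The functions $\psi(t,y):=\psi_0(12t,Ry)$ and $\gamma(t,y):=\gamma_0(12t,Ry)$ have the required properties. ∎

We now insert a copy of this family at every scale, each copy supplying the parameter of the next one.

**Theorem 5** *Let $\varphi\in\mathcal C$, with $\varphi(r)/r^2$ nonincreasing. If $\int_0^1\varphi(r)r^{-2}dr=\infty$, there are an infinite dimensional separable reflexive space $X$ and a function $f:X\to\mathbb R\cup\{+\infty\}$, continuous on its closed convex domain, such that:*

*(i) for some $C>0$, one has $f(x')\ge f(x)+\langle v,x'-x\rangle-\varphi(C|x'-x|)$ for all $(x,v)\in\operatorname{gph}\partial^Ff$ and $x'\in X$;*

*(ii) $f$ vanishes and has the subgradient $0$ at the origin and at the points of a sequence $x_j\to0$;*

*(iii) no connected subset of $\operatorname{dom}\partial^Ff$ contains both the origin and some $x_j$.*

*If $\int_0^1\varphi(r)^2r^{-3}dr=\infty$, one can take $X=\ell_2$.*

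*Proof.* Put $\omega(r):=\varphi(r)/r$. Let $\Lambda\ge1$ bound $\psi,\gamma$ and their first two derivatives on $\mathbb R\times B$, for the norm $|t|+|y|$. Fix $a>0$ with

$$a\le\frac1{5\Lambda},\qquad 4a\Lambda^2\le\kappa .$$

*Step 1: the weights and the space.* Put $r_k:=a^k$ and $\omega_k:=\omega(r_k)$. By hypothesis, $a\omega_{k-1}\le\omega_k\le\omega_{k-1}$. For $k\ge1$, let $\varepsilon_k:=\omega_k$ if $\omega_k\ge2a\omega_{k-1}$, and $\varepsilon_k:=0$ otherwise. Then $\varepsilon_k\le2(\omega_k-a\omega_{k-1})$, so

$$\sum_{k=1}^m\varepsilon_ka^{m-k}\le2\omega_m. \tag{9}$$

Also $\omega_k\le\varepsilon_k+\omega_{k-1}/2$. Hence $\sum\varepsilon_k=\infty$ under the first assumption, and $\sum\varepsilon_k^2=\infty$ under the second.

Partition the positive integers into finite intervals $\Delta_n$. In the first case, choose them with $\sum_{k\in\Delta_n}\varepsilon_k\ge1$. In the second case, take singletons. Let $X$ be the space of all $x=(t,y_1,y_2,\dots)$, with $t\in\mathbb R$ and $y_k\in H$, such that

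$$|x|^2:=t^2+\sum_n\max_{k\in\Delta_n}|y_k|^2<\infty .$$

This space is separable and reflexive, and it is isometric to $\ell_2$ in the second case. The components $v_k\in H$ of any $v\in X^*$ satisfy $\sum_n(\sum_{k\in\Delta_n}|v_k|)^2<\infty$. In both cases, therefore,

$$\text{no }v\in X^*\text{ satisfies }|v_k|\ge\kappa\varepsilon_k/2\text{ for all large }k. \tag{10}$$

*Step 2: the function.* Let $D:=\{x:\ |y_k|\le r_k\text{ for all }k\}$. For $j\ge1$ and $k\ge j$, define on $D$

$$t^j_j:=\frac t{r_j}-2,\qquad t^j_{k+1}:=\gamma(t^j_k,y_k/r_k),\qquad F^j_k:=\varepsilon_kr_k\,\psi(t^j_k,y_k/r_k).$$

By Lemma 5(i), all the $F^j_k$ with a given $j$ vanish, together with their derivatives, unless $t\in(r_j,3r_j)$. These intervals are pairwise disjoint.

Put $f:=\sum_j\sum_{k\ge j}F^j_k$ on $D$, and $f:=+\infty$ elsewhere. The series converges uniformly, so $f$ is continuous on $D$.

The chain rule gives

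$$|\partial_tF^j_k|\le\Lambda\varepsil_k(a\Lambda)^{k-j},\qquad |\nabla_{y_i}F^j_k|\le\Lambda\varepsilon_k(a\Lambda)^{k-i}\quad(j\le i\le k), \tag{11}$$

with the same weight $\varepsilon_k$ in both bounds.

Consider a segment of $D$ of length $h$, parametrized affinely by $[0,1]$. Along it, the first two derivatives of $t^j_k$ are bounded by $h/r_k$ and $h^2/r_k^2$. This follows by induction on $k$, since the chain rule bounds those of $t^j_{k+1}$ by $2\Lambda h/r_k$ and $5\Lambda h^2/r_k^2$. The second derivative of $F^j_k$ along the segment is thus at most $5\Lambda\varepsilon_kh^2/r_k$.

*Step 3: regularity.* Let $x\ne x'$ be in $D$. Put $h:=|x'-x|$ and $L_x:=\sum_{j,k}DF^j_k(x)$. We claim that the series $L_x(x'-x)$ converges and that

$$|f(x')-f(x)-L_x(x'-x)|\le C\varphi(h) \tag{12}$$

for a constant $C\ge1$. At most two values of $j$ contribute, so fix one. Let $m$ be the number of indices $k\ge1$ with $r_k>h$.

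If $m\ge1$, Taylor's formula and (9) bound the contribution of the indices $k\le m$ by

$$\tfrac52\Lambda h^2\sum_{k\le m}\frac{\varepsilon_k}{r_k}\le5\Lambda h^2\,\frac{\omega_m}{r_m}\le5\Lambda h\,\omega(h).$$

The last inequality holds because $\omega(r)/r$ is nonincreasing.

For $k>m$ we have $\varepsilon_k\le\omega(h)$, and $\sum_{k>m}r_k\le2h$. The values of the functions $F^j_k$, $k>m$, contribute at most $4\Lambda h\omega(h)$. By (11), their derivatives contribute at most

$$\Lambda\omega(h)\sum_{k>m,\ k\ge j}\Big(2^{j-k}h+\sum_{i\le k}2^{i-k}\min\{h,2r_i\}\Big)\le12\Lambda h\,\omega(h).$$

This proves (12).

Let $v\in\partial^Ff(x)$. Applying (12) to the points $x+\eta(x'-x)$ and letting $\eta\downarrow0$ gives

$$\langle v,x'-x\rangle\le L_x(x'-x)\qquad(x'\in D). \tag{13}$$

Since $C\varphi(h)\le\varphi(Ch)$, assertion (i) follows from (12) and (13).

At the origin and at $x_j:=(4r_j,0,0,\dots)$, we have $f(x)=0$ and $L_x=0$. So (12) gives (ii).

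*Step 4: disconnection.* Fix $j$ and set

$$A^\pm:=\{x\in D:\ \pm t^j_k(x)>1/2\text{ for some }k\ge j\}.$$

These sets are open in $D$. They are disjoint, since $\pm t^j_k>1/2$ implies $t^j_l=\pm1$ for all $l>k$. Moreover, $0\in A^-$ and $x_j\in A^+$. It remains to show that $\partial^Ff(x)=\emptyset$ for $x\in D\setminus(A^-\cup A^+)$.

At such a point, $|t^j_k|\le1/2$ for all $k\ge j$. In particular, only the functions with this $j$ contribute to $L_x$, and $|\gamma(t^j_k,y_k/r_k)|<1$ for all $k\ge j$. Let $d_k$ be the direction given by Lemma 5(ii).

Suppose that $v\in\partial^Ff(x)$. Take $k\ge j$ with $\varepsilon_k\ne0$, so that $\varepsilon_k=\omega_k\ge\varepsilon_l$ for all $l>k$. Use (13), moving only $y_k$ in the direction $d_k$. By (11),

$$\langle v_k,d_k\rangle\le-\kappa\varepsilon_k+\Lambda\sum_{l>k}\varepsilon_l(a\Lambda)^{l-k}\le(-\kappa+2a\Lambda^2)\varepsilon_k\le-\kappa\varepsilon_k/2 .$$

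Thus $|v_k|\ge\kappa\varepsilon_k/2$ for all $k\ge j$, contradicting (10). ∎

**Corollary 2** *Let $\varphi\in\mathcal C$, with $\varphi(r)/r^2$ nonincreasing. The following statements are equivalent:*

*(i) $\int_0^1\varphi(r)r^{-2}dr<\infty$;*

*(ii) for every infinite dimensional Asplund space $X$ and every lower semicontinuous $f$ which is φ-regular at $\bar x$ with respect to $\bar x^*$, the point $(\bar x,\bar x^*)$ has a neighborhood in $\operatorname{gph}T_\delta$ homeomorphic to $X$;*

*(iii) for all such $X$ and $f$, this point has a connected neighborhood in $\operatorname{gph}T_\delta$.*

*The equivalence remains true if $X$ is restricted to reflexive spaces. If $X$ is restricted to Hilbert spaces, then (ii) and (iii) are equivalent to $\int_0^1\varphi(r)^2r^{-3}dr<\infty$.*

*Proof.* In each setting, Theorem 4 shows that the integral condition implies (ii), and (ii) implies (iii). If the integral diverges, the function of Theorem 5 is φ-regular at $0$ with respect to $0$. Every neighborhood of $(0,0)$ in its localized graph contains some $(x_j,0)$, and is therefore disconnected. ∎

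**Remark 1** Lemma 5 is false in finite dimension. There, the continuation theorem of Browder (1960) gives a continuum of constrained critical points joining $t=-1$ to $t=1$, and γ must vanish somewhere on it. The finite dimensional manifold problem is not treated here. The functions of Theorem 5 take the value $+\infty$, and we do not determine the exact threshold in individual spaces such as $\ell_p$, $p\ne2$.
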